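# Pointwise Reconstruction of a Measure Preserving Transformation

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether an ergodic measure preserving transformation $T$ of a complete separable metric space can be recovered at almost every point from finite segments of a trajectory. For each $\epsilon>0$ we give a scheme, requiring no information about the invariant measure $\mu$, whose estimates converge uniformly to a map that equals $T$ off a set of measure at most $\epsilon$.

No Borel scheme achieves $\epsilon=0$ for all $T$. This remains so when $\mu$ is a known non-atomic measure, the isomorphism class of $T$ is known, and a fixed finite number of independent trajectories is observed. Indeed, if a scheme is weakly consistent on such a class, then for a generic conjugate its estimates at almost every point are dense in the support of $\mu$. For a countable group preserving a known non-atomic measure, the conjugates of an ergodic action can be reconstructed pointwise if and only if the action is strongly ergodic.

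## 1 Introduction

Let $(X,d)$ be a complete separable metric space with a Borel probability measure $\mu$, and let $T:X\to X$ be ergodic and $\mu$-preserving. An observer sees $z,Tz,\ldots,T^{n-1}z$ and must produce an estimate $\hat T_n$ of the whole map.

Three senses in which the estimates might converge appear in the work of Adams and Nobel [2]. The first is the weak topology: $\mu(\hat T_n^{-1}A\,\Delta\,T^{-1}A)\to0$ for every Borel set $A$. They showed that this can be achieved when the density of $\mu$ with respect to a known non-atomic reference measure lies between known positive bounds. The second is the strong topology: $\mu\{\hat T_n\ne T\}\to0$. They showed that this cannot be achieved for all ergodic Lebesgue measure preserving maps of the interval. The third is pointwise convergence, which they obtained for infinite interval exchanges. Neither of their general theorems decides whether it is possible for measurable maps. That is the question studied here.

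There is reason to expect a positive answer. Suppose $X=[0,1]$, and estimate $Tu$ by averaging the successors of the observed points in the dyadic interval of length $2^{-k}$ containing $u$. Let $n\to\infty$, and then $k\to\infty$. By the ergodic theorem and the martingale theorem, the iterated limit is $Tu$ almost everywhere. For independent samples the two limits can be merged into one [3, 6].

We show that along a trajectory a single limit can recover $T$ on all but an arbitrarily small part of the space, and that the exceptional part cannot be removed. Moreover, a scheme that does converge weakly must, for typical $T$, diverge almost everywhere.

### 1.1 Statement of Principal Results

All sets and maps are Borel. Replacing $d$ by $\min(d,1)$, we assume that $d\le1$. The metric
$$\rho(S,T)=\int d(Su,Tu)\,d\mu(u)$$
describes convergence in measure of maps from $X$ to $X$.

A *scheme* is a sequence of Borel maps $T_n:X\times X^n\to X$. Its estimates are $\hat T_n(u)=T_n(u;x_1,\ldots,x_n)$. Following [2], we call $x_1,x_2,\ldots$ a *reconstruction sequence* for a $\mu$-preserving map $T$ if
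$$\frac1n\sum_{i=1}^n I\{x_i\in U,\ x_{i+1}\in V\}\to\mu(U\cap T^{-1}V)\quad\text{whenever }\mu(\partial U)=\mu(\partial V)=0. \tag{1}$$
If $T$ is ergodic, almost every trajectory has this property.

**Theorem 1** *For every $\epsilon>0$ there is a scheme with the following property. For every Borel probability measure $\mu$ on $X$, every $\mu$-preserving $T$, and every reconstruction sequence for $T$, the estimates $\hat T_n$ converge uniformly on $X$ to a map $T^*$ such that $\mu\{T^*\ne T\}\le\epsilon$.*

No reference measure is involved. The limit $T^*$ may depend on the sequence as well as on $T$.

For the negative result we give the observer more help. The measure $\mu$ is fixed and non-atomic, and $r$ trajectories are observed, with independent $\mu$-distributed starting points $z=(z_1,\ldots,z_r)$. An *$r$-trajectory scheme* is a sequence of Borel maps $T_n:X\times(X^n)^r\to X$, applied to the first $n$ terms of each trajectory. It is *weakly consistent* for $T$ if $\hat T_n\to T$ in the weak topology for almost every $z$.

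**Definition:** A scheme is *pointwise consistent* for $T$ if $\hat T_n(u)\to Tu$ for $\mu^{r+1}$-almost every $(z,u)$. It is *subsequentially consistent* for $T$ if $Tu$ is a limit point of $(\hat T_n(u))_{n\ge1}$ for almost every $(z,u)$. It *sweeps out* at $T$ if, for almost every $(z,u)$, every point of the support of $\mu$ is a limit point of this sequence.

Let $G$ be the group of invertible $\mu$-preserving transformations, modulo null sets. With the weak topology, which on $G$ is induced by $\rho$, it is a Polish group. For $g\in G$ write $R_g=gRg^{-1}$.

**Theorem 2** *Let $\mu$ be non-atomic, and let $R$ be an ergodic $\mu$-preserving transformation, not necessarily invertible. Fix $r\ge1$ and an $r$-trajectory scheme. For all $g$ outside a meagre subset of $G$, if the scheme is subsequentially consistent for $R_g$, then it sweeps out at $R_g$.*

**Corollary 1** *Let $\mu$, $R$ and the scheme be as in Theorem 2.*

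*(a) Fix $B\subseteq X$ with $\mu(B)>0$. The set of $g$ such that $\hat T_n(u)\to R_gu$ for almost every $(z,u)\in X^r\times B$ is meagre. In particular, the scheme is not pointwise consistent for all conjugates of $R$.*

*(b) If the scheme is weakly consistent for all conjugates of $R$, then it sweeps out at $R_g$ for a comeagre set of $g$.*

*(c) If the scheme is weakly consistent for all ergodic $T\in G$, then it sweeps out at a comeagre set of $T\in G$.*

To illustrate, take Lebesgue measure on $[0,1]$. One can converge to $T$ on a set of measure $0.99$ that depends on $T$ and the trajectory, but not on any set of positive measure fixed in advance. The weakly consistent estimates of [2] have a dense set of values at almost every point, for some conjugate of the doubling map and for some conjugate of each irrational rotation. No modification of those estimates can remove this behavior and remain weakly consistent.

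The closest positive result known to us, apart from [2], is that of Yakowitz, Györfi, Kieffer and Morvai [17]. They estimate a regression function pointwise from ergodic data, given a bound on its Lipschitz constant. They truncate the differences between successive histograms, and a similar truncation forms the second step in the proof of Theorem 1. The first step is a form of Gold's identification by enumeration [7], and it removes the need for any regularity of $T$.

Impossibility theorems for estimation from ergodic processes include [1, 14, 15], and for individual sequences [13]; see [12] for a survey of inference for dynamical systems. The theorems of [1, 13, 14] exclude consistency for integrated losses, which in the setting of Theorem 2 is attainable. We borrow from this literature the device of making a system imitate a different one for a long time. The use of category and almost invariant sets to prove divergence goes back to del Junco and Rosenblatt [9], who treat linear operators. The schemes considered here are arbitrary Borel maps.

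The main difficulty in Theorem 2 is the following. To force an error on a set by direct imitation, one alters the transformation on that set. If the altered sets have summable measures, almost every point suffers only finitely many errors. We avoid this by carrying $m$ nearby transformations at once and repeatedly recombining them along almost invariant partitions. Each recombination preserves the errors already forced, adds a fixed proportion of new ones, and stays in the same small neighborhood.

### 1.2 Summary

Theorem 1 is proved in Section 2. Section 3 develops the recombination, and Section 4 proves Theorem 2 and its corollary.

Section 5 describes situations in which there is no exceptional set. When $\mu$ is known, pointwise consistent schemes exist for $\sigma$-compact families of ergodic maps, and also when the number of trajectories tends to infinity. Theorem 3 shows that, for actions of countable groups, the obstruction in Theorem 2 is exactly the failure of strong ergodicity.

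## 2 Reconstruction off a Small Set

Since $\mu$ is unknown, we test possible approximations of $T$ by means of continuous loss functions. Fix a countable dense set $D\subseteq X$. A *candidate* $c$ consists of points $a_1,b_1,\ldots,a_k,b_k\in D$ and an integer $K\ge1$. Put $h_c(u)=b_i$, where $i$ is the least index minimizing $d(u,a_i)$, and define
$$\ell_c(u,v)=\max_{i\le k}\ \Big[1-K\big(d(u,a_i)-\min_{l\le k}d(u,a_l)\big)\Big]^+\,d(b_i,v).$$
The function $\ell_c$ is continuous, and $d(h_c(u),v)\le\ell_c(u,v)\le1$. Let $L(c)=\int\ell_c(u,Tu)\,d\mu(u)$, so that $\rho(h_c,T)\le L(c)$.

**Lemma 1** *For every $\mu$ and $T$, $\inf_cL(c)=0$.*

**Proof:** Fix $\delta>0$. By Lusin's theorem, $T$ is continuous on a compact set $C$ with $\mu(C)>1-\delta$. Choose $\eta>0$ such that $d(Tu,Tu')<\delta$ whenever $u,u'\in C$ and $d(u,u')<4\eta$. Cover $C$ by open balls of radius $\eta$ with centers $u_1,\ldots,u_k\in C$. Choose $a_i,b_i\in D$ with $d(a_i,u_i)<\eta$ and $d(b_i,Tu_i)<\delta$, and take $K\ge1/\eta$.

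If $u\in C$, then $\min_ld(u,a_l)<2\eta$. If the $i$'th bracket is nonzero, then $d(u,a_i)<3\eta$. Hence $d(u,u_i)<4\eta$ and $d(b_i,Tu)<2\delta$. Thus $L(c)\le3\delta$. $\Box$

### 2.1 The Scheme

List the candidates as $c_1,c_2,\ldots$ so that each appears infinitely often. For $n\ge2$ put
$$L_n(c)=\frac1{n-1}\sum_{i=1}^{n-1}\ell_c(x_i,x_{i+1}).$$
Let $\delta_j=\epsilon\,2^{-2j-1}$. For each $j\ge1$ define indices by $p_j(1)=1$ and
$$p_j(n)=\begin{cases}p_j(n-1)&\text{if }L_n(c_{p_j(n-1)})\le\delta_j,\\ p_j(n-1)+1&\text{otherwise.}\end{cases}$$
Let $h_{j,n}$ be the map $h_c$ with $c=c_{p_j(n)}$.

Let $J_n(u)$ be the least $j<n$ such that $d(h_{j,n}(u),h_{j+1,n}(u))>2^{-j}$. If there is no such $j$, set $J_n(u)=n$. The estimate is
$$\hat T_n(u)=h_{J_n(u),n}(u).$$
It is a Borel function of $(u;x_1,\ldots,x_n)$.

### 2.2 Proof of Theorem 1

By (1) and [4, Theorem 2.8], the empirical distributions of the pairs $(x_i,x_{i+1})$ converge weakly to the distribution of $(u,Tu)$ under $\mu$. Therefore $L_n(c)\to L(c)$ for every $c$.

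Fix $j$. By Lemma 1 there are $c$ and $n_0$ such that $L_n(c)\le\delta_j$ for all $n\ge n_0$. Choose $p\ge p_j(n_0)$ with $c_p=c$. The nondecreasing sequence $p_j(n)$ moves by at most one at each step and cannot pass $p$, so it is eventually constant. Its final candidate passes every later test, and therefore has loss $L$ at most $\delta_j$. Thus $h_{j,n}$ is eventually equal to a map $h_j$ with $\rho(h_j,T)\le\delta_j$.

Let $J(u)$ be the least $j$ with $d(h_j(u),h_{j+1}(u))>2^{-j}$, and put $T^*u=h_{J(u)}(u)$. If there is no such $j$, put $J(u)=\infty$ and $T^*u=\lim_jh_j(u)$. The limit exists because $X$ is complete.

Fix $k$, and let $n\ge k$ be so large that $h_{j,n}=h_j$ for all $j\le k$. If $J(u)<k$, then $\hat T_n(u)=T^*u$. Otherwise both points are within $2^{1-k}$ of $h_k(u)$. Hence $\hat T_n\to T^*$ uniformly.

Finally, if $d(h_j(u),Tu)\le2^{-j-1}$ for all $j$, then $J(u)=\infty$ and $T^*u=Tu$. By Markov's inequality,
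$$\mu\{T^*\ne T\}\le\sum_{j\ge1}2^{j+1}\delta_j=\epsilon.\qquad\Box$$

## 3 Almost Invariant Partitions

In this section and the next, $\mu$ is non-atomic. Thus any two sets of equal measure are isomorphic, modulo null sets, by a measure preserving map.

In order to cover group actions as well, we consider a sequence $S_1,S_2,\ldots$ of $\mu$-preserving maps. A sequence of sets $B_k$ is *asymptotically invariant* if $\mu(S_i^{-1}B_k\,\Delta\,B_k)\to0$ for every $i$. We make two assumptions.

(H1) Every $\varphi\in L_2(\mu)$ with $\varphi\circ S_i=\varphi$ for all $i$ is constant.

(H2) There is an asymptotically invariant sequence with $\mu(B_k)\to p$ for some $p\in(0,1)$.

The first two lemmas are standard; compare [8].

**Lemma 2** *If $R$ is ergodic and $S_i=R^{i-1}$, then (H1) and (H2) hold.*

**Proof:** Only (H2) needs proof. Take $C$ with $0<\mu(C)<\delta$, and let $\tau(x)=\min\{i\ge0:R^ix\in C\}$, which is finite almost everywhere. Each set $\{\tau=t\}$ has measure less than $\delta$. Hence some set $B=\{\tau\le t\}$ has measure within $\delta$ of $1/2$. Since $R^{-1}B\,\Delta\,B\subseteq C\cup\{\tau=t+1\}$, we have $\mu(R^{-i}B\,\Delta\,B)\le2i\delta$. Let $\delta\to0$. $\Box$

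**Lemma 3** *Assume (H1) and (H2), and let $m\ge2$. There are maps $\sigma_k:X\to\mathbb Z_m$, with level sets $F^k_b=\{\sigma_k=b\}$ of measure $1/m$, such that*
$$\mu\{\sigma_k\circ S_i\ne\sigma_k\}\to0\ \text{ for each }i,\qquad I_{F_b^k}\to1/m\ \text{ weakly in }L_2(\mu)\text{ for each }b. \tag{2}$$

**Proof:** Suppose that $B_k$ is asymptotically invariant and $\mu(B_k)\to p$. Every weak limit point of $I_{B_k}$ is invariant under each $S_i$, so it is the constant $p$ by (H1). Thus $I_{B_k}\to p$ weakly. In particular, the second assertion of (2) follows from the first.

Take $B_k$ as in (H2), and fix $\delta>0$ and $i_0$. Choose $t$ with $\max(p,1-p)^t<\delta$. By the weak convergence just proved, we may choose $k_1<\cdots<k_t$ successively so that every atom of the partition generated by $B_{k_1},\ldots,B_{k_t}$ has measure less than $\delta$. We may also require that
$$\sum_{j\le t}\mu(S_i^{-1}B_{k_j}\,\Delta\,B_{k_j})<\delta\quad\text{for }i\le i_0.$$
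Group the atoms into $m$ sets of measure $1/m$, splitting at most $m-1$ of them. The resulting labeling $\sigma$ satisfies $\mu\{\sigma\circ S_i\ne\sigma\}\le m\delta$ for $i\le i_0$. Now let $\delta\to0$ and $i_0\to\infty$. $\Box$

A Borel scheme need not depend continuously on its data. We shall use instead the fact that a Borel map between Polish spaces has a continuous restriction to a dense $G_\delta$ set [11, 8.38]. The next lemma supplies the required measurability.

**Lemma 4** *Let $(W,P)$ be a standard probability space, $Y$ a Polish space, and $E\subseteq Y$ a Borel set. The map $\xi\mapsto\xi^{-1}E$ is Borel from the space of $Y$-valued random variables, with convergence in probability, to the measure algebra of $P$.*

**Proof:** If $E$ is open, $I_E$ is an increasing limit of continuous functions $\varphi_j:Y\to[0,1]$. The continuous maps $\xi\mapsto\varphi_j\circ\xi\in L_1(P)$ converge pointwise to $\xi\mapsto I_E\circ\xi$. The sets $E$ for which the assertion holds form a $\sigma$-field. $\Box$

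We now come to the recombination. Index the coordinates of $\mathbf g\in G^m$ by $\mathbb Z_m$. We wish to form a new tuple whose $a$'th coordinate agrees with $g_{a+b}$ on $F_b^k$. Both the old tuple and the new one must lie in a prescribed comeagre set. The following lemma arranges this up to small errors.

**Lemma 5** *Let $\sigma_k$ be as in Lemma 3, let $\mathcal G$ be a dense $G_\delta$ subset of $G^m$, and let $\mathbf g\in G^m$. There are $\mathbf f^k,\mathbf h^k\in\mathcal G$ such that, as $k\to\infty$ and for each $a\in\mathbb Z_m$,*

*(i) $f_a^k\to g_a$;*

*(ii) $\mu\{\omega:h_a^k\omega\ne f^k_{a+\sigma_k(\omega)}\omega\}\to0$;*

*(iii) $\mu\{\sigma_k\circ h_a^k\ne\sigma_k\}\to0$.*

**Proof:** Let $H_k$ be the closed subgroup of $G$ that preserves each $F_b^k$. We first show that
$$\inf_{e\in H_k}\rho(e,g)\to0\quad\text{for each }g\in G. \tag{3}$$
Let $\pi$ be a finite partition of $X$. For $C\in\pi$, both $g^{-1}C\cap F_b^k$ and $C\cap F_b^k$ have measure tending to $\mu(C)/m$. Match as much of the first set as possible with a subset of the second, by a measure preserving map. Do this for all $C$ and $b$, and then match the remaining parts of each $F_b^k$. This gives $e_k\in H_k$ with $\mu(e_k^{-1}C\,\Delta\,g^{-1}C)\to0$ for all $C\in\pi$. As $\pi$ was arbitrary, (3) follows.

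Fix $k$, and write $H=H_k$ and $F_b=F_b^k$. Define $\Theta:H^m\to H^m$ by
$$(\Theta\mathbf e)_a=e_{a+b}\quad\text{on }F_b.$$
The group $H^m$ is a product of $m^2$ automorphism groups, one for each pair $(a,b)$. The map $\Theta$ permutes these factors, so it is a homeomorphism.

Let $\mathcal T$ be the set of $\mathbf t\in G^m$ for which $\{\mathbf e\in H^m:\mathbf{te}\in\mathcal G\}$ is comeagre in $H^m$. For each $\mathbf e$, the set of $\mathbf t$ with $\mathbf{te}\in\mathcal G$ is comeagre. Hence $\mathcal T$ is comeagre, by the Kuratowski–Ulam theorem [11, 8.41]. Note also that $\mathcal TH^m=\mathcal T$.

Choose $\mathbf t'\in\mathcal T$ so close to the identity that $\sum_b\mu(F_b\setminus t'_aF_b)<1/k$ for every $a$. Define $t_a\in G$ to be the identity on each $F_b\cap t'_aF_b$, and to carry $F_b\setminus t'_aF_b$ onto $t'_aF_b\setminus F_b$. Then $(t_a')^{-1}t_a\in H$. Therefore $\mathbf t\in\mathcal T$, and
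$$\mu\{t_a\ne\mathrm{id}\}<1/k. \tag{4}$$

For a comeagre set of $\mathbf e\in H^m$, both $\mathbf{te}$ and $\mathbf t\,\Theta\mathbf e$ lie in $\mathcal G$. By (3) we may select such a tuple $\mathbf e^k$ for each $k$ so that $\mathbf e^k\to\mathbf g$. With $\mathbf t$ and $\Theta$ as constructed for that $k$, put
$$\mathbf f^k=\mathbf t\,\mathbf e^k,\qquad\mathbf h^k=\mathbf t\,\Theta\mathbf e^k.$$
By (4), each coordinate of these tuples agrees, off a set of measure less than $1/k$, with the corresponding coordinate of $\mathbf e^k$ or $\Theta\mathbf e^k$. Assertions (i)–(iii) follow. $\Box$

## 4 Proof of Theorem 2

Let $S_1,S_2,\ldots$ satisfy (H1) and (H2). Let $R$ be one of the $S_i$, and suppose that it is not almost everywhere equal to the identity. When the unknown conjugator is $g$, the target is $R_g$, and the $n$'th estimate is computed from
$$gS_ig^{-1}z_l,\qquad i\le n,\ l\le r.$$
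The definitions of Section 1.1 apply without change. By Lemma 2, the following statement contains Theorem 2.

**Proposition 1** *In this setting, for every $r$-trajectory scheme, the set of $g$ at which the scheme is subsequentially consistent but does not sweep out is meagre.*

**Proof:** Fix a countable base for $X$. For a basic open set $V$ with $\mu(V)>0$ and an integer $N$, let
$$q(g)=\mu^{r+1}\{(z,u):\hat T_n(u)\notin V\text{ for all }n\ge N\}.$$
The scheme sweeps out if $q(g)=0$ for all such $V$ and $N$. It therefore suffices to fix $V$, $N$ and $\eta>0$, and to show that
$$Z=\{g:\text{the scheme is subsequentially consistent at }g,\text{ and }q(g)>\eta\}$$
is meagre. The observations and $R_gu$, viewed as random variables in $(z,u)$, depend continuously on $g$. Thus $Z$ is Borel by Lemma 4. Suppose that it is not meagre. Then it is comeagre in some nonempty open set.

In that open set choose $g_*$ such that $R_*=R_{g_*}$ moves a subset of $V$ of positive measure. Such conjugators are dense. Indeed, if $R_g$ fixes almost every point of $V$, we can compose $g$ with an involution exchanging a small part of $V$ and a small part of $\{R_g\ne\mathrm{id}\}$. Fix $\delta>0$ such that $Z$ is comeagre in
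$$U=\{g:\rho(g,g_*)<\delta\}.$$

Some basic open set $O$ satisfies $\mu\{u\in V\cap O:R_*u\notin O\}>0$. Put $V'=V\cap O$. Then $\mu(V'\setminus R_*^{-1}V')>0$. Since $R_*$ preserves $\mu$, the set $C=R_*^{-1}V'\setminus V'$ also has positive measure. Fix $m$ such that $3/m\le\mu(C)$ and $2/m<\delta$, and put
$$\theta=m^{1-r}\eta/2.$$

We next run the scheme on trajectories that may come from different systems. Let $P$ be the product of the uniform distribution on $\mathbb Z_m^r$ with $\mu^{r+1}$. Write a point of $W=\mathbb Z_m^r\times X^r\times X$ as $w=(\mathbf a,\boldsymbol\omega,u)$. Given $\mathbf g\in G^m$ and $w\in W$, let the $l$'th observed sequence be
$$g_{a_l}S_1\omega_l,\ \ g_{a_l}S_2\omega_l,\ \ldots$$
For $N\le L<\infty$, let $A_L(\mathbf g)$ be the set of $w$ for which the resulting estimates satisfy $\hat T_n(u)\notin V$ for all $N\le n\le L$. Let $A_\infty(\mathbf g)=\bigcap_LA_L(\mathbf g)$.

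By Lemma 4, each $A_L$ is a Borel map from $G^m$ to the measure algebra of $P$. We may therefore choose a dense $G_\delta$ set $\mathcal G\subseteq G^m$ with two properties. Every $A_L$ with $L<\infty$ is continuous on $\mathcal G$, and no coordinate of a tuple in $\mathcal G$ belongs to the meagre set $U\setminus Z$.

Write $V(g)=R_g^{-1}V$, which depends continuously on $g$ in the measure algebra. Define
$$\mathcal A=\Big\{\mathbf g\in\mathcal G\cap U^m:\ \mu\Big(\bigcup_aV(g_a)\Big)>1-\theta\Big\},\qquad\alpha=\inf_{\mathbf g\in\mathcal A}P(A_\infty(\mathbf g)).$$
Every coordinate of a tuple in $\mathcal A$ lies in $Z$.

**Claim 1:** The set $\mathcal A$ is nonempty, and $\alpha\ge2\theta$.

**Proof:** Partition $X$ into sets $B_a$, $a\in\mathbb Z_m$, of measure $1/m$. Choose $B_a'\subseteq C\setminus(B_a\cup R_*^{-1}B_a)$ of measure $1/m$. Let $t_a\in G$ be an involution that exchanges $B_a$ and $B'_a$ and fixes all other points. Put $g_a=t_ag_*$. Then $\rho(g_a,g_*)\le2/m<\delta$, and $R_{g_a}=t_aR_*t_a$.

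For almost every $u\in B_a$, the point $R_*t_au$ lies in $V'\setminus B_a$. It is not in $B_a'$, because $C$ is disjoint from $V'$. It is therefore fixed by $t_a$, and $R_{g_a}u\in V$. Thus the sets $V(g_a)$ cover almost all of $X$. Every tuple of $\mathcal G$ close enough to $\mathbf g$ belongs to $\mathcal A$.

Now let $\mathbf g\in\mathcal A$ be arbitrary. Given $\mathbf a=(a,\ldots,a)$, the conditional probability of $A_\infty(\mathbf g)$ is $q(g_a)>\eta$. Hence $P(A_\infty(\mathbf g))\ge m^{1-r}\eta=2\theta$. $\Box$

Fix $\mathbf g\in\mathcal A$ and a finite $L\ge N$, and write $A=A_L(\mathbf g)$. Take $\sigma_k$, $\mathbf f^k$ and $\mathbf h^k$ from Lemmas 3 and 5. All limits in the next three claims are as $k\to\infty$. Put
$$V_a^k=\bigcup_b\big(F_b^k\cap V(g_{a+b})\big).$$

**Claim 2:** For each $a$, $\mu(V(h_a^k)\,\Delta\,V_a^k)\to0$. Moreover, $\mathbf h^k\in\mathcal A$ for all large $k$.

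**Proof:** Write $u=h_a^k\omega$ and $b=\sigma_k(\omega)$. By (2) and Lemma 5, the following identities hold outside a set of measure $o(1)$:
$$\sigma_k(u)=\sigma_k(R\omega)=b,\qquad u=f^k_{a+b}\omega,\qquad h_a^kR\omega=f^k_{a+b}R\omega.$$
At such points $R_{h_a^k}u=R_{f^k_{a+b}}u$, with $b=\sigma_k(u)$. Since $\mathbf f^k\to\mathbf g$, the first assertion follows.

As $\bigcup_aV_a^k=\bigcup_aV(g_a)$, the tuple $\mathbf h^k$ satisfies the covering condition in the definition of $\mathcal A$ when $k$ is large. By Lemma 5 and the weak convergence in (2),
$$\rho(h_a^k,g_*)=\sum_b\int_{F_b^k}d(g_{a+b}\omega,g_*\omega)\,d\mu(\omega)+o(1)\ \to\ \frac1m\sum_b\rho(g_b,g_*)<\delta.$$
Thus $\mathbf h^k\in U^m$ for large $k$. $\Box$

Write $\sigma_k(\boldsymbol\omega)=(\sigma_k(\omega_1),\ldots,\sigma_k(\omega_r))$, and define
$$\Psi_k(\mathbf a,\boldsymbol\omega,u)=(\mathbf a+\sigma_k(\boldsymbol\omega),\boldsymbol\omega,u).$$
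This map preserves $P$.

**Claim 3:** $P(A_L(\mathbf h^k)\,\Delta\,\Psi_k^{-1}A)\to0$. In particular, $P(A_L(\mathbf h^k))\to P(A)$.

**Proof:** By (2) and Lemma 5(ii), outside a set of probability $o(1)$ we have
$$h^k_{a_l}S_i\omega_l=f^k_{a_l+\sigma_k(\omega_l)}S_i\omega_l\quad\text{for all }i\le L,\ l\le r.$$
The first $L$ observations generated by $\mathbf h^k$ at $w$ are then exactly those generated by $\mathbf f^k$ at $\Psi_kw$. Hence $P(A_L(\mathbf h^k)\,\Delta\,\Psi_k^{-1}A_L(\mathbf f^k))\to0$. Finally, $A_L(\mathbf f^k)\to A$ by continuity on $\mathcal G$. $\Box$

Let $D_k$ be the set of $w$ such that $a_1=\cdots=a_r$ and $u\in V(h^k_{a_1})$. On this set all the trajectories come from a single system, and that system sends $u$ into $V$.

**Claim 4:** $\liminf_kP(A_L(\mathbf h^k)\cap D_k)\ge m^{-r}(P(A)-\theta)$.

**Proof:** Let $\mathbf 1=(1,\ldots,1)$. By Claims 2 and 3, the probability in question differs by $o(1)$ from
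$$m^{-r}\sum_a\int_{V_a^k}p_{a,k}(u)\,d\mu(u),\qquad\text{where}\quad p_{a,k}(u)=\int I_A(a\mathbf 1+\sigma_k(\boldsymbol\omega),\boldsymbol\omega,u)\,d\mu^r(\boldsymbol\omega). \tag{5}$$
For each $\mathbf b\in\mathbb Z_m^r$, the indicator of $\{\sigma_k(\boldsymbol\omega)=\mathbf b\}$ converges weakly to $m^{-r}$ in $L_2(\mu^r)$. To see this, test against product functions and use (2). It follows that
$$p_{a,k}(u)\to p(u):=m^{-r}\sum_{\mathbf b}\int I_A(\mathbf b,\boldsymbol\omega,u)\,d\mu^r(\boldsymbol\omega).$$
By bounded convergence this also holds in $L_1(\mu)$. The limit does not depend on $a$, and it satisfies $0\le p\le1$ and $\int p\,d\mu=P(A)$.

Since $\sum_aI_{V_a^k}=\sum_aI_{V(g_a)}$, the first expression in (5) converges to
$$m^{-r}\int p\sum_aI_{V(g_a)}\,d\mu.$$
The sum in the integrand is at least one off a set of measure less than $\theta$. This proves the claim. $\Box$

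For large $k$, the scheme is subsequentially consistent at each $h_a^k$. As $V$ is open, the estimates enter $V$ infinitely often at almost every point of $D_k$. Thus $P(A_\infty(\mathbf h^k)\cap D_k)=0$, and
$$\alpha\le P(A_\infty(\mathbf h^k))\le P(A_L(\mathbf h^k))-P(A_L(\mathbf h^k)\cap D_k).$$
Claims 3 and 4 now give
$$\alpha\le(1-m^{-r})P(A_L(\mathbf g))+m^{-r}\theta.$$
Let $L\to\infty$, and take the infimum over $\mathbf g\in\mathcal A$. We obtain $\alpha\le(1-m^{-r})\alpha+m^{-r}\theta$, that is, $\alpha\le\theta$. This contradicts Claim 1. $\Box$

**Proof of Corollary 1:** (a) Let $(v_n)$ be a sequence having every point of $X$ as a limit point. Modify the scheme so that it returns $v_n$ when $u\notin B$. If the original scheme converges to $R_g$ almost everywhere on $X^r\times B$, then the modified scheme is subsequentially consistent for $R_g$. It does not sweep out, since the support of $\mu$ has more than one point. Apply Theorem 2.

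(b) Testing on a countable partition of $X$ into sets of small diameter shows that convergence in the weak topology implies convergence in measure. Thus for almost every $z$, some subsequence of the estimates converges almost everywhere to the target. The scheme is therefore subsequentially consistent, and Theorem 2 applies.

(c) By Lemma 4, the set $\mathcal D$ of $T\in G$ at which the scheme sweeps out is Borel. The ergodic elements are comeagre in $G$ [10]. By (b) and the Kuratowski–Ulam theorem, $\{(g,R):gRg^{-1}\in\mathcal D\}$ is comeagre in $G^2$. Hence $g^{-1}\mathcal Dg$ is comeagre for some $g$, and so is $\mathcal D$. $\Box$

## 5 Reconstruction Almost Everywhere

Throughout this section $\mu$ is known. If $\pi$ is a partition, $\pi[u]$ denotes the cell containing $u$.

### 5.1 Compact Families

The counterexample in [2] for the strong topology draws a transformation from a distribution that does not depend on the scheme. The next result shows that no such argument can rule out pointwise consistency.

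**Proposition 2** *Let $\mathcal K$ be a family of ergodic $\mu$-preserving maps contained in a countable union of $\rho$-compact sets. Some one-trajectory scheme is pointwise consistent for every $T\in\mathcal K$.*

**Proof:** For each $j\ge1$, choose a finite $4^{-j}$-net of finite-valued maps for the union of the first $j$ compact sets. Let $\pi_j$ be a finite partition on whose cells all these maps are constant, and let $\pi_0=\{X\}$.

Given $x_1,\ldots,x_{n+1}$ and $u$, let $j_n(u)$ be the largest $j\le n$ such that $C=\pi_j[u]$ has positive measure and contains at least $n\mu(C)/2$ of the terms $x_1,\ldots,x_n$. List the successors $x_{i+1}$ of the terms in that cell, with multiplicity. For each entry, find the least radius of a closed ball about it that contains more than half of the list. The estimate at $u$ is the first entry for which this radius is smallest.

Fix $T\in\mathcal K$. For all large $j$ there is a map $h_j$, constant on the cells of $\pi_j$, with $\rho(h_j,T)\le4^{-j}$. The set $E_j=\{d(h_j,T)>2^{-j}\}$ has measure at most $2^{-j}$. Call $(z,u)$ *$j$-bad* if, for some $n$, at least $n\mu(\pi_j[u])/4$ of the first $n$ terms of the trajectory lie in $E_j\cap\pi_j[u]$. By the maximal ergodic inequality, this event has probability at most
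$$\sum_{C\in\pi_j,\ \mu(C)>0}\mu(C)\,\frac{4\mu(E_j\cap C)}{\mu(C)}\le4\cdot2^{-j}.$$
Thus for almost every $(z,u)$ and all large $j$, the pair is not $j$-bad and $u\notin E_j$. Also, $j_n(u)\to\infty$ almost surely, by the ergodic theorem.

For large $n$ and $j=j_n(u)$, more than half of the listed successors therefore lie within $2^{-j}$ of $h_j(u)$. The selected ball has radius at most $2\cdot2^{-j}$ and contains one of them. Its center is consequently within $4\cdot2^{-j}$ of $Tu$. $\Box$

**Remark:** Borel probability measures on a Polish space are tight. So for any fixed distribution on the ergodic $\mu$-preserving maps, some scheme is pointwise consistent for almost every $T$. By Helly's theorem, the proposition also covers the ergodic maps of $[0,1]$ of bounded variation, with no prior bound on the variation.

### 5.2 Group Actions

Let $\Gamma=\{\gamma_1,\gamma_2,\ldots\}$ be a countably infinite group, and let $(T^\gamma)$ be a $\mu$-preserving action of $\Gamma$. At time $n$ the observer sees $T^{\gamma_1}z,\ldots,T^{\gamma_n}z$, for one starting point or for several independent ones. A scheme now supplies a sequence of estimates for each $T^s$, $s\in\Gamma$. It is pointwise consistent if each of these sequences is.

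An action is *strongly ergodic* if every asymptotically invariant sequence of sets satisfies $\mu(B_k)(1-\mu(B_k))\to0$; see [16].

**Theorem 3** *Let $\mu$ be non-atomic.*

*(a) If an action of $\Gamma$ is strongly ergodic, some scheme using one orbit is pointwise consistent for all its conjugates. If an action is ergodic but not strongly ergodic, no scheme using a fixed finite number of orbits has this property.*

*(b) There is a scheme using one orbit that is pointwise consistent for every ergodic $\mu$-preserving action of $\Gamma$ if and only if $\Gamma$ has Kazhdan's property (T).*

The positive assertions rest on two lemmas. Fix a dense sequence $y_1,y_2,\ldots$ in $X$, and nested finite partitions $\pi_j$ that generate the Borel sets. For a map $T$ and a cell $C$ of positive measure, put
$$\Lambda(C,i)=\frac1{\mu(C)}\int_Cd(y_i,Tv)\,d\mu(v).$$

**Lemma 6** *Suppose that, with probability at least $1-2^{-j}$, statistics $\hat\Lambda_j$ satisfy $|\hat\Lambda_j(C,i)-\Lambda(C,i)|\le1/j$ for all $i\le j$ and all $C\in\pi_j$ of positive measure. Let $\hat y_j(u)=y_i$, where $i\le j$ is the least index minimizing $\hat\Lambda_j(\pi_j[u],i)$. Then almost surely $\hat y_j(u)\to Tu$ for almost every $u$.*

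**Proof:** Almost surely the stated bounds hold for all large $j$. Fix $i$. Average the triangle inequality $d(\hat y_j(u),y_i)\le d(\hat y_j(u),Tv)+d(y_i,Tv)$ over $v\in\pi_j[u]$. By the choice of $\hat y_j(u)$, this gives
$$d(\hat y_j(u),y_i)\le2\Lambda(\pi_j[u],i)+2/j$$
for large $j$. By the martingale convergence theorem, $\Lambda(\pi_j[u],i)\to d(y_i,Tu)$ almost everywhere. Hence $\limsup_jd(\hat y_j(u),Tu)\le3d(y_i,Tu)$. Take the infimum over $i$. $\Box$

**Remark:** By Chebyshev's inequality, sufficiently many independent pairs $(z_l,Tz_l)$ provide such statistics, and the number required does not depend on $T$. Thus Theorem 2 is sharp in the number of trajectories. If that number tends to infinity, however slowly, a pointwise consistent scheme exists for all $\mu$-preserving maps.

Call a family of actions *uniformly strongly ergodic* if for each $\eta>0$ there are a finite set $K\subseteq\Gamma$ and a constant $M$ such that
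$$\mu(B)(1-\mu(B))\le\eta+M\sum_{\gamma\in K}\mu((T^\gamma)^{-1}B\,\Delta\,B) \tag{6}$$
for every set $B$ and every action in the family.

**Lemma 7** *For such a family and each $\delta>0$, there is a finitely supported function $w:\Gamma\to[0,1]$ such that*
$$\Big\|\sum_\gamma w(\gamma)\,f\circ T^\gamma-\int f\,d\mu\Big\|_1\le\delta$$
*for every action in the family and every $f:X\to[0,1]$.*

**Proof:** Fix a probability distribution $\nu$ on $\Gamma$ with full support. Put $Qf=\sum_\gamma\nu(\gamma)f\circ T^\gamma$ and $\varphi=t^{-1}\sum_{i=0}^{t-1}Q^if$. Then $0\le\varphi\le1$, $\int\varphi=\int f$, and $|Q\varphi-\varphi|\le1/t$. Consequently
$$\sum_\gamma\nu(\gamma)\|\varphi\circ T^\gamma-\varphi\|_2^2=2\langle\varphi-Q\varphi,\varphi\rangle\le2/t.$$
Apply (6) to $B=\{\varphi>y\}$ and integrate over $y\in[0,1]$. This yields
$$\frac12\Big\|\varphi-\int f\Big\|_1\le\frac12\iint|\varphi(u)-\varphi(v)|\,d\mu(u)\,d\mu(v)\le\eta+M\sum_{\gamma\in K}\Big(\frac2{t\,\nu(\gamma)}\Big)^{1/2}.$$
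Choose $\eta$ small, and then $t$ large, so that the right side is at most $\delta/4$.

Now $\varphi=\sum_\gamma w'(\gamma)f\circ T^\gamma$, where the probability distribution $w'$ depends only on $\nu$ and $t$. Let $w$ be the restriction of $w'$ to a finite set of mass at least $1-\delta/2$. $\Box$

**Proof of Theorem 3:** Consider first a uniformly strongly ergodic family, and fix $s\in\Gamma$. Define
$$\hat\Lambda_j(C,i)=\frac1{\mu(C)}\sum_\gamma w_j(\gamma)\,I\{T^\gamma z\in C\}\,d(y_i,T^{s\gamma}z),$$
where $w_j$ is given by Lemma 7 with a sufficiently small $\delta$. For each $j$ there are only finitely many pairs $(C,i)$. By Markov's inequality, the hypothesis of Lemma 6 therefore holds for $T=T^s$, throughout the family.

Each $\hat\Lambda_j$ uses a fixed finite set of observations. At time $n$, return $\hat y_j(u)$ for the largest $j\le n$ whose observations are available, and return $y_1$ if there is no such $j$. By Lemma 6 this scheme is pointwise consistent.

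A strongly ergodic action satisfies (6). Otherwise, letting $K$ increase to $\Gamma$ and $M\to\infty$ would produce an asymptotically invariant sequence with $\mu(B_k)(1-\mu(B_k))>\eta$. The same $K$ and $M$ serve for all its conjugates. If $\Gamma$ has property (T), the Kazhdan inequality applied to $I_B-\mu(B)$ gives (6) for all ergodic actions at once. This proves both positive assertions.

If an action is ergodic but not strongly ergodic, its maps satisfy (H1) and (H2), and at least one of them is not the identity. By Proposition 1, any scheme is pointwise consistent for only a meagre set of conjugators. This completes the proof of (a).

Finally, Connes and Weiss [5] proved that a countable group without property (T) has an ergodic probability preserving action that is not strongly ergodic. Such an action is necessarily non-atomic, so it can be realized on $(X,\mu)$. The remaining half of (b) follows from (a). $\Box$

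## References

[1] T.M. Adams and A.B. Nobel, *On density estimation from ergodic processes.* Annals of Probability 26 (1998), 794–804.

[2] T.M. Adams and A.B. Nobel, *Finitary reconstruction of a measure preserving transformation.* Israel Journal of Mathematics 126 (2001), 309–326.

[3] P. Algoet and L. Györfi, *Strong universal pointwise consistency of some regression function estimates.* Journal of Multivariate Analysis 71 (1999), 125–144.

[4] P. Billingsley, *Convergence of Probability Measures*, second edition. Wiley (1999).

[5] A. Connes and B. Weiss, *Property T and asymptotically invariant sequences.* Israel Journal of Mathematics 37 (1980), 209–210.

[6] L. Devroye, *On the almost everywhere convergence of nonparametric regression function estimates.* Annals of Statistics 9 (1981), 1310–1319.

[7] E.M. Gold, *Language identification in the limit.* Information and Control 10 (1967), 447–474.

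[8] V.F.R. Jones and K. Schmidt, *Asymptotically invariant sequences and approximate finiteness.* American Journal of Mathematics 109 (1987), 91–114.

[9] A. del Junco and J. Rosenblatt, *Counterexamples in ergodic theory and number theory.* Mathematische Annalen 245 (1979), 185–197.

[10] P.R. Halmos, *Lectures on Ergodic Theory.* Mathematical Society of Japan (1956).

[11] A.S. Kechris, *Classical Descriptive Set Theory.* Springer (1995).

[12] K. McGoff, S. Mukherjee and N.S. Pillai, *Statistical inference for dynamical systems: a review.* Statistics Surveys 9 (2015), 209–252.

[13] G. Morvai, S.R. Kulkarni and A.B. Nobel, *Regression estimation from an individual stable sequence.* Statistics 33 (1999), 99–118.

[14] A.B. Nobel, *Limits to classification and regression estimation from ergodic processes.* Annals of Statistics 27 (1999), 262–273.

[15] D.S. Ornstein and B. Weiss, *How sampling reveals a process.* Annals of Probability 18 (1990), 905–930.

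[16] K. Schmidt, *Amenability, Kazhdan's property T, strong ergodicity and invariant means for ergodic group-actions.* Ergodic Theory and Dynamical Systems 1 (1981), 223–236.

[17] S. Yakowitz, L. Györfi, J. Kieffer and G. Morvai, *Strongly consistent nonparametric forecasting and regression for stationary ergodic sequences.* Journal of Multivariate Analysis 71 (1999), 24–41.
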